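# A Short Proof of the Probabilistic Guarantee for Attribute Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the analysis of TopKAttr, the algorithm of Wang and Chakrabarti for finding the K attributes whose distributions differ most between two subsets of a table. Their main result is that, with high probability, the algorithm is correct and its sampling rate is near optimal. The hard step shows that every queried attribute has a confidence radius of at least a quarter of its gap. Earlier proofs of this step use nested case analysis, or use exchange sets and obtain a worse constant. We prove it with one chain of inequalities and a count. One Chernoff bound then yields the full guarantee, with a better dependence on selectivity. For completeness, we also prove the lower bound and the validity of the confidence intervals.

## KEYWORDS

Top-K identification; Adaptive sampling; Sample complexity

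## 1. INTRODUCTION

An analyst comparing two groups of rows in a wide table wants to know which attributes separate them best. Scanning every column is expensive. TopKAttr [12] instead reads random partitions of the table, keeps a confidence interval for the utility of each attribute, and refines only intervals that affect the answer.

The main result of [12] (Theorems 1 and 2 there) is as follows. With probability at least $1-\delta$, TopKAttr returns the exact top-K set, and its sampling rate satisfies

$$\phi\le \frac{C_1\rho_2}{C\beta N}+\frac{C_2\rho_1}{C\beta^{3/2}N}+\frac{\log(1/\tilde\delta)}{\beta^2N},\qquad C_1,C_2=O(\log^2\tilde\delta). \tag{1}$$

Here the table has $N$ rows, $C$ candidate attributes and $S+1$ partitions, $\beta$ is the selectivity, and $\tilde\delta=\delta/(C(S+1))$. The density $\rho_j=\sum_a\Delta_a^{-j}$ is formed from the gaps $\Delta_a$ between the utilities and the top-K boundary.

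**Difficulty in the existing proofs:** The bound rests on showing that a queried attribute has radius at least $\Delta_a/4$. The proof in [12] argues by contradiction. It splits into four cases according to how the attribute is classified, and then into ten branches according to where auxiliary attributes lie. The bandit analysis of the same selection rule in [6] also uses four cases. The more general analysis in [1] needs exchange sets and gives $\Delta_a/6$.

**Our solution:** We never compare the algorithm's sets with the true top-K set. We show that a single window, four radii long, contains the utility of the queried attribute and also the K-th and (K+1)-th largest utilities. The gap is a difference of two of these three numbers.

**Example 1.** (*The Window*) Let $K=2$, with intervals $0.90\pm0.30$, $0.55\pm0.10$, $0.45\pm0.10$ and $0.20\pm0.20$. Take the lower ends of the first two and the upper ends of the others. The second largest of these is $t=0.55$. The two middle utilities lie in the window $t\pm0.2$. The other intervals are wider, but one lies above $t$ and the other below. So the second and third largest utilities are in the window. □

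This paper provides:

- A direct proof of the guarantee that keeps the leading constant of [12] and replaces $\beta^{3/2}$ and $\beta^2$ in Eq. (1) by $\beta$. Its only probabilistic tools are Markov's inequality and the union bound. (Section 3.2)
- A proof of the lower bound that does not rely on the hardness of closeness testing. (End of Section 3.2)
- A verification, along the lines of [12], that the $\ell1$ and $\ell2$ intervals meet the hypotheses of the guarantee. (Section 4)

No result of [12] is assumed.

## 2. PROBLEM STATEMENT

### 2.1. Attribute Recommendation

Predicates $P_1,P_2$ select $n_1,n_2\ge1$ of the $N$ rows, possibly with overlap, and $\beta=\min(n_1,n_2)/N$. Let $\mathbf p_1,\mathbf p_2$ be the distributions of attribute $a\in[C]$ on the two selections. Its *utility* is $U_a=d(\mathbf p_1,\mathbf p_2)\in[0,1]$, where $d$ is one of

$$\ell1=\tfrac12\|\mathbf p_1-\mathbf p_2\|_1,\qquad \ell2=\tfrac1{\sqrt2}\|\mathbf p_1-\mathbf p_2\|_2 .$$

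Fix $1\le K<C$. All rankings break ties toward the smaller index. Write $\mathcal I^*$ for the top-K set under $U$, and $U_{[i]}$ for the $i$-th largest utility. The *gap* of $a$ is

$$\Delta_a=\begin{cases}U_a-U_{[K+1]}&a\in\mathcal I^*,\\ U_{[K]}-U_a&a\notin\mathcal I^*.\end{cases}$$

We read $1/0$ as $\infty$. Logarithms are natural.

### 2.2. Sampling Model

The rows are divided into partitions $T_0,\dots,T_S$, with $S\ge1$. This is done either by cutting a uniformly random ordering at fixed positions, or by assigning the rows independently with common probabilities. Let $f_s$ be the probability that a row lands in the first $s$ partitions, so that $f_0=0$ and $f_{S+1}=1$. Let $m_k(s)$ count the rows satisfying $P_k$ in those partitions, and put $m(s)=\min(m_1(s),m_2(s))$.

A *request* reads the next partition for one attribute, and $x_a$ counts the requests for $a$. The *sampling rate* is

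$$\phi=\frac1{CS}\sum_a(x_a-1).$$

The $C$ initial requests are left out, as in Example 3 of [12]. Eq. (1) must be read this way, since counting them would force $\phi\ge1/S$ for every $N$.

## 3. ALGORITHM AND ANALYSIS

Section 3.1 recalls TopKAttr, and Section 3.2 proves its guarantee.

### 3.1. Algorithm

- **Utility estimator.** $\widehat U_a(s)$ is the utility computed on the first $s$ partitions, or $0$ if $m(s)=0$.

- **Confidence interval.** Fix $\delta\in(0,1)$. The radii are nonnegative, $r_a(S+1)=0$, and for some fixed $R>0$ and all $s\in[S]$,

$$\Pr\big[\,|\widehat U_a(s)-U_a|>r_a(s)\,\big]\le\tilde\delta, \tag{2}$$

$$r_a(s)\le R/\sqrt{m(s)}. \tag{3}$$

The hypotheses of [12] (Eq. (3) and Definition 2 there) imply these two conditions with $R=C_0\log(1/\tilde\delta)$. Section 4 proves them for $\ell1$ and $\ell2$. We drop the argument $s$ when it is the current $x_a$.

- **Competing attributes.** $\mathcal I$ is the top-K set under $\widehat U$. The *revised utility* is $\widetilde U_a=\widehat U_a-r_a$ for $a\in\mathcal I$, and $\widetilde U_a=\widehat U_a+r_a$ for $a\notin\mathcal I$. The top-K set under $\widetilde U$ is $\mathcal I'$. An attribute is *competing* if it belongs to exactly one of $\mathcal I,\mathcal I'$.

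**Algorithm 1: TopKAttr [12]**

1. Make one request for each attribute.
2. While $\mathcal I\ne\mathcal I'$, make a request for a competing attribute $a^*$ of largest radius, and update $\mathcal I$ and $\mathcal I'$.
3. Return $\mathcal I$.

Step 2 never runs out of data. Any $a\in\mathcal I\setminus\mathcal I'$ and $b\in\mathcal I'\setminus\mathcal I$ are ranked oppositely by $\widehat U$ and $\widetilde U$, so one of them has a positive radius. Hence $r_{a^*}>0$, and $a^*$ has an unread partition. In particular, the algorithm terminates.

### 3.2. Theoretical Guarantee

Let $O$ be the event that $|\widehat U_a(s)-U_a|\le r_a(s)$ for all $a$ and $s$. The estimate at $s=S+1$ is exact, so Eq. (2) gives $\Pr[\neg O]\le CS\tilde\delta$. On $O$,

$$U_a\ge\widetilde U_a\ \text{ for } a\in\mathcal I,\qquad U_a\le\widetilde U_a\ \text{ for } a\notin\mathcal I. \tag{4}$$

#### 3.2.1. Correctness

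**Theorem 1.** (*Correctness*) On $O$, and hence with probability at least $1-\delta$, TopKAttr returns $\mathcal I^*$.

*Proof.* At termination $\mathcal I=\mathcal I'$. For $a\in\mathcal I$ and $b\notin\mathcal I$, Eq. (4) gives $U_a\ge\widetilde U_a\ge\widetilde U_b\ge U_b$. If equality holds throughout, the tie rule for $\mathcal I'$ gives $a<b$. So $a$ ranks above $b$ under $U$. □

#### 3.2.2. Efficiency

**Upper bound.** The first lemma replaces the case analysis.

**Lemma 1.** (*Window Lemma*) On $O$, every iteration has $\Delta_{a^*}\le4r_{a^*}$.

*Proof.* Let $r=r_{a^*}$, and let $t$ be the K-th largest revised utility. For all $a\in\mathcal I\setminus\mathcal I'$ and $b\in\mathcal I'\setminus\mathcal I$,

$$t-r\ \le\ \widetilde U_b-r_b\ =\ \widehat U_b\ \le\ \widehat U_a\ =\ \widetilde U_a+r_a\ \le\ t+r .$$

Both set differences are nonempty, so every competing attribute has its true utility in $W=[t-2r,\,t+2r]$.

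By Eq. (4), utilities are at least $t$ on $\mathcal I\cap\mathcal I'$ and at most $t$ outside $\mathcal I\cup\mathcal I'$. Thus all of $\mathcal I\cup\mathcal I'$, at least $K+1$ attributes, have utility at least $t-2r$. Only members of $\mathcal I\cap\mathcal I'$, at most $K-1$ attributes, can have utility above $t+2r$. So $W$ contains $U_{[K]}$ and $U_{[K+1]}$ as well as $U_{a^*}$, and $\Delta_{a^*}\le4r$. □

The second lemma is a Chernoff bound. We include its proof, which covers both ways of partitioning.

**Lemma 2.** (*Enough Matching Rows*) If $B,L>0$ and $n_kf_s\ge(\sqrt B+\sqrt L)^2$, then $\Pr[m_k(s)\le B]\le e^{-L}$.

*Proof.* Mark each row satisfying $P_k$ independently with probability $\theta=\sqrt L/(\sqrt B+\sqrt L)$. Any $j$ given rows all avoid the first $s$ partitions with probability at most $(1-f_s)^j$. So the probability that these partitions contain no marked row is

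$$E\big[(1-\theta)^{m_k(s)}\big]\le(1-\theta f_s)^{n_k}\le e^{-\theta n_kf_s}\le e^{-\sqrt{BL}-L}.$$

Apply Markov's inequality, using $(1-\theta)^{-B}=(1+\sqrt{L/B})^B\le e^{\sqrt{BL}}$. □

**Theorem 2.** (*Upper Bound of Sampling Rate*) Put

$$L=\log\frac2{\tilde\delta},\qquad b_a=\frac{(4R/\Delta_a+\sqrt L)^2}{\beta N}.$$

With probability at least $1-\delta$, TopKAttr returns $\mathcal I^*$ and

$$f_{x_a-1}<b_a\quad\text{for all }a. \tag{5}$$

On this event, for any $\kappa>0$ such that $f_s\ge s/(\kappa S)$ for all $s\in[S]$,

$$\phi\le\frac\kappa C\sum_ab_a\le\kappa\,(4R+\sqrt L)^2\,\frac{\rho_2}{C\beta N}. \tag{6}$$

*Proof.* If $f_S<b_a$, Eq. (5) is automatic for $a$. For each remaining $a$, let $s_a\in[S]$ be least with $f_{s_a}\ge b_a$. This index is not random. Lemma 2, applied to both predicates, gives $m(s_a)>(4R/\Delta_a)^2$ except with probability $2e^{-L}=\tilde\delta$. So these inequalities and $O$ all hold except with probability $C\tilde\delta+CS\tilde\delta=\delta$.

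When they hold, the output is correct by Theorem 1, and $r_a(s_a)<\Delta_a/4$ by Eq. (3). By Lemma 1, $a$ cannot be selected while $x_a=s_a$. Hence $x_a\le s_a$, which gives Eq. (5). For Eq. (6), sum $x_a-1\le\kappa Sf_{x_a-1}$ over $a$ and use $\Delta_a\le1$. □

**Recovering the original statement.** The analysis in [12] takes $f_s=s/S$ for $s\le S$ (Eq. (9) there), so $\kappa=1$. Then Eq. (5) says $x_a\le\lceil Sb_a\rceil$. Moreover,

$$b_a\le\frac1{\beta N}\Big(\frac{C_1}{\Delta_a^2}+\frac{C_2}{\Delta_a}+\log\frac1{\tilde\delta}\Big),\qquad C_1=16R^2,\quad C_2=8R\sqrt L+1 .$$

Since $\beta\le1$, this gives both Eq. (1) and the per-attribute bound of [12, Lemma 1], with the same $C_1$. Eq. (6) gives $\phi=\widetilde O(\rho_2/(C\beta N))$ without the condition $\rho_2=\Omega(1/\beta)$ imposed there. It therefore also gives their bound $\widetilde O(1/(C\beta^2N))$ when $\rho_2=O(1/\beta)$.

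The system described in [12] makes $T_0$ smaller than the other partitions. Theorem 2 covers this with $\kappa=1/(Sf_1)$, which is $10$ for their suggested $f_1=1\%$ and $S=10$. By Eq. (6), a constant $\kappa$ is absorbed into $C_1$. Some dependence on $f_1$ is unavoidable, since an empty $T_0$ forces a further request however large $N$ is.

This completes the proof of the main result.

**Lower bound.** We now show that the rate is near optimal. Nothing above depends on this.

**Theorem 3.** (*Lower Bound of Sampling Rate*) Let $n=\beta N\le N/2$ be a positive integer, and let $U_1,\dots,U_C\in[\frac25,\frac35]$ be multiples of $1/n$ with $U_{[K]}>U_{[K+1]}$. Consider any algorithm that reads data through requests and is correct with probability at least $2/3$ on every table. On some table with selectivity $\beta$ and these utilities, under both $\ell1$ and $\ell2$, its expected fraction read satisfies

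$$E\Big[\frac1C\sum_af_{x_a}\Big]=\Omega\Big(\frac1C\sum_a\min\Big\{1,\frac1{\Delta_a^2\beta N}\Big\}\Big).$$

*Proof.* Let $P_1$ select $n$ fixed rows and $P_2$ the rest. Independently for each $a$, place $nU_a$ ones uniformly among the $P_1$ rows of column $a$, with zeros everywhere else. Both distances then equal $U_a$. Let the algorithm see the individual entries it reads. The $P_1$ entries of column $a$, in the order seen, are draws without replacement. They are independent of the partitioning, the other columns and the algorithm's coins.

Fix $a$ and put $\lambda=\min(n,\Delta_a^{-2})/1000$. Form an alternative by replacing $U_a$ with $U_a-2\Delta_a$ if $a\in\mathcal I^*$, and with $U_a+2\Delta_a$ otherwise. The new value lies in $[\frac15,\frac45]$ and reverses whether $a$ is in the top K.

After any history of at most $n/10$ draws, let $p$ and $p'$ be the probabilities of drawing a one under the original and the alternative. Then $|p-p'|\le20\Delta_a/9$ and $p'\in[0.1,0.9]$. So that draw has Kullback–Leibler divergence at most $(p-p')^2/(p'(1-p'))\le55\Delta_a^2$. By the chain rule and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the two laws of the first $\lfloor\lambda\rfloor$ draws are within total variation distance $\sqrt{0.0275}<1/6$.

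Consider the event that the algorithm sees at most $\lambda$ draws and classifies $a$ as $\mathcal I^*$ does. It does not depend on later draws. Its probability is at most $1/3$ under the alternative, and hence at most $1/2$ under the original. So under the original, more than $\lambda$ draws are seen with probability at least $2/3-1/2=1/6$.

Let $s\ge0$ be largest with $nf_s\le\lambda/12$. Markov's inequality gives $\Pr[m_1(s)>\lambda]\le1/12$. Thus $\Pr[x_a>s]\ge1/12$, and $E[f_{x_a}]\ge\lambda/(144n)$. Sum over $a$, and fix a table that attains at least the average. □

When all gaps are at least $(\beta N)^{-1/2}$, this is the bound $\Omega(\rho_2/(C\beta N))$ of [12, Theorem 3]. The minimum is needed because a fraction cannot exceed 1. The instances in [12] have $\beta=1/2$ and $C=2K$. At $\beta=1/2$ our bound holds for any order of access, since the proof counts the entries seen before it uses the order of requests. For any $\beta\le1/2$, it matches Eq. (5) up to logarithmic factors and one partition per attribute.

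## 4. CONFIDENCE INTERVAL

We verify Eqs. (2) and (3) for the two distances. The route is that of [12], a bound on the mean followed by concentration. We prove the required form of the permutation inequality that they take from [3].

We use the Azuma–Hoeffding inequality [9]. If the $i$-th increment of a martingale lies, given the past, in an interval of fixed length $w_i$, then the sum of the increments exceeds $\epsilon>0$ with probability at most $\exp(-2\epsilon^2/\sum_iw_i^2)$.

### 4.1. Derivation

Fix $s$ and an attribute with $c$ values, and write $m_k=m_k(s)$. Set $\alpha=\frac12\sqrt{c-1}$ for $\ell1$, and $\alpha=\sqrt{(c-1)/(2c)}$ for $\ell2$. For $m_k\ge1$ define

$$\sigma_k^2=\frac{n_k-m_k}{m_k(n_k-1)},\qquad g_k^2=\frac{(n_k-m_k)^2}{m_k^2}\sum_{j=n_k-m_k+1}^{n_k}\frac1{j^2},\qquad e_k=\alpha\sigma_k+g_k\sqrt{2\log(1/\tilde\delta)},$$

with $\sigma_k=g_k=0$ when $m_k=n_k$. If $m(s)=0$, use the radius $1$, which is always valid.

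**Theorem 4.** (*Confidence Radius for $\ell1$ and $\ell2$*) Any radius that is at least $e_1+e_2$ satisfies Eq. (2).

*Proof.* Let $\mathbf q_k$ be the sampled distribution under $P_k$, and $D_k=d(\mathbf q_k,\mathbf p_k)$. The triangle inequality gives $|\widehat U-U|\le D_1+D_2$. So it suffices to show $\Pr[D_k>e_k\mid m_k]\le\tilde\delta/2$ for $m_k\ge1$. Drop the index $k$, and note that $\tilde\delta\le1/4$.

If $m=n$ or $c=1$, then $D=0$. If $m=n-1$ and $c\ge2$, then $D\le1/n$, while both terms of $e$ are at least $1/(2m)$. So assume $n-m\ge2$. Given $m$, the sample is distributed as the first $m$ rows in a uniform ordering of the $n$ selected rows.

The hypergeometric variance formula gives

$$E\|\mathbf q-\mathbf p\|_2^2=\sigma^2\sum_jp_j(1-p_j)\le\sigma^2(1-1/c).$$

Jensen's inequality and $\|\cdot\|_1\le\sqrt c\,\|\cdot\|_2$ then give $E[D]\le\alpha\sigma$ for both distances.

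Now reveal the first $m$ rows one at a time. Given the first $i-1$, transposing two remaining rows $u,v$ matches the orderings whose $i$-th row is $u$ with those whose $i$-th row is $v$. The sample changes only if $v$ came after position $m$, which has probability $(n-m)/(n-i)$. In that event $D$ changes by at most $1/m$. So the Doob martingale of $D$ has

$$w_i=\frac{n-m}{m(n-i)}\le\frac32\cdot\frac{n-m}{m(n-i+1)},\qquad \sum_{i=1}^mw_i^2\le\frac94g^2 .$$

Azuma–Hoeffding gives $\Pr[D>e\mid m]\le\tilde\delta^{16/9}\le\tilde\delta/2$. □

### 4.2. Practical Discussion

Clearly $\sigma_k^2\le1/m_k$, and comparing the sum with an integral gives $g_k^2\le1/m_k$. The radii of [12, Theorems 4 and 5] are obtained from $e_1+e_2$ by adding $\eta_k=\log(1+\sqrt{g_{3-k}/g_k})$ to the logarithm in $e_k$ whenever $g_k>0$. So they satisfy Eq. (2). Since $g_k^2\eta_k\le g_k^{3/2}g_{3-k}^{1/2}\le1/m(s)$, they also satisfy Eq. (3), with

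$$R=2\alpha_{\max}+2\sqrt{2\log(1/\tilde\delta)+2},$$

where $\alpha_{\max}$ is the largest $\alpha$ over the attributes. For $\ell1$, this constant depends on the number of values, as it does in [12].

The radius $R/\sqrt{m(s)}$ is itself valid and does not require knowing $n_1$ or $n_2$. We make no claim for the simplified radii used in the experiments of [12] (Eq. (11) there).

## 5. RELATED WORK

**Attribute recommendation.** The algorithm, its guarantee and the plan of bounding the radius by the gap come from [12]. Our proof of Theorem 1 is essentially theirs. Chen et al. [2] later studied approximate top-K answers for a wider range of metrics, using a different algorithm.

**Multi-armed bandit.** The selection rule of TopKAttr is that of CLUCB [1], specialized to sets of size K. Besides [12], the closest earlier proofs of Lemma 1 are those of Chen et al. [1] and of Jiang, Li and Qiao [6, Appendix D]. Comparing intervals with a single threshold goes back at least to the analysis of LUCB [7], where the threshold is fixed midway between the K-th and (K+1)-th true means. Our threshold comes from the current state of the algorithm, and the true boundary is then located by counting. Réda et al. [11] give a unified gap inequality for rules of LUCB type. Huang et al. [4] give a perturbation argument for a different rule, which samples the widest interval among all undecided arms. We know of no earlier proof of Lemma 1 by the window argument. Theorem 3 adapts the standard change-of-measure method [1, 8] to finite tables.

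**Concentration for sampling.** Lemma 2 is a standard Chernoff bound under negative correlation [10], and random marking is a device used in [5]. The martingale in Section 4 follows El-Yaniv and Pechyony [3].

## 6. CONCLUSION

The efficiency of TopKAttr follows from one observation: the competing utilities and both ends of the top-K boundary lie within two radii of the K-th revised utility. Combined with a Chernoff bound at one fixed index per attribute, it gives the guarantee of [12] at full strength. It also shows that the sampling rate is $\widetilde O(\rho_2/(C\beta N))$ at every selectivity.

## REFERENCES

[1] S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen. "Combinatorial Pure Exploration of Multi-Armed Bandits." In *NIPS'14*. 2014.

[2] X. Chen, F. Zhang, J. Huang, and S. Wang. "Efficient Approximation Framework for Attribute Recommendation." *Proc. ACM Manag. Data* 1, Article 239. 2023.

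[3] R. El-Yaniv and D. Pechyony. "Stable Transductive Learning." In *COLT'06*. 2006.

[4] W. Huang, J. Ok, L. Li, and W. Chen. "Combinatorial Pure Exploration with Continuous and Separable Reward Functions and Its Applications." In *IJCAI'18*. 2018. arXiv:1805.01685.

[5] R. Impagliazzo and V. Kabanets. "Constructive Proofs of Concentration Bounds." In *APPROX-RANDOM'10*. 2010.

[6] H. Jiang, J. Li, and M. Qiao. "Practical Algorithms for Best-K Identification in Multi-Armed Bandits." arXiv:1705.06894. 2017.

[7] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. "PAC Subset Selection in Stochastic Multi-armed Bandits." In *ICML'12*. 2012.

[8] S. Mannor and J. N. Tsitsiklis. "The Sample Complexity of Exploration in the Multi-Armed Bandit Problem." *JMLR* 5: 623–648. 2004.

[9] C. McDiarmid. "Concentration." In *Probabilistic Methods for Algorithmic Discrete Mathematics*, 195–248. Springer. 1998.

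[10] A. Panconesi and A. Srinivasan. "Randomized Distributed Edge Coloring via an Extension of the Chernoff–Hoeffding Bounds." *SIAM J. Comput.* 26 (2): 350–368. 1997.

[11] C. Réda, E. Kaufmann, and A. Delahaye-Duriez. "Top-m Identification for Linear Bandits." In *AISTATS'21*. 2021. arXiv:2103.10070.

[12] C. Wang and K. Chakrabarti. "Efficient Attribute Recommendation with Probabilistic Guarantee." In *KDD'18*. 2018.
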